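# Nonparametric analysis of covariance with one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small a difference between $k$ regression curves can be detected if the errors are bounded from one side. The error density is of order $y^{a-1}$ at its endpoint, $1\le a<2$, and is otherwise smooth with a light tail. The curves have $r\ge2$ bounded derivatives, and $a$ and $r$ are known. The designs are fixed, have spacings of order $1/N$ and may differ between the groups. If the groups share an unknown variance function of the same smoothness, the minimax separation rate in $L^2$ is $N^{-\gamma}$ with
$$\gamma=\frac{r}{ar+1}\Big(1+\frac1{4r+\min\{4a-4,1\}}\Big),$$
except at the transition point $a=5/4$, where an explicit logarithmic factor appears. For half-normal errors and $r=2$ this gives $N^{-3/4}$, compared with $N^{-4/9}$ for the kernel tests of Dette and Neumeyer (2001). For $a>1$ the comparison of unknown curves is harder, by a power of $N$, than the comparison with the zero curve. If every group has its own unknown variance function, the gain disappears and the rate $N^{-2r/(4r+1)}$ cannot be improved.

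AMS Classification: Primary 62G10; secondary 62C20, 62G32

Keywords and Phrases: Comparison of regression curves, minimax separation rate, nonregular errors, boundary regression, heteroscedasticity.

## 1 Introduction

A frequent task in regression analysis is to decide whether several groups respond to a covariate in the same way. We consider the model
$$Y_{ij}=g_i(t_{ij})+\sigma_i(t_{ij})\varepsilon_{ij}\qquad(i=1,\dots,k;\ j=1,\dots,n_i)\tag{1.1}$$
with design points in $[0,1]$, centered i.i.d. errors and total sample size $N$, and the hypothesis
$$H_0:\ g_1=\dots=g_k.\tag{1.2}$$

Many tests are available for this problem [see e.g. Hall and Hart (1990), Delgado (1993), Kulasekera (1995) or Neumeyer and Dette (2003)]. Dette and Neumeyer (2001) studied three kernel tests which allow different designs and heteroscedastic errors. For curves with $r$ derivatives these tests detect alternatives of order $(N\sqrt h)^{-1/2}$, and the largest admissible bandwidth $h$ gives $N^{-2r/(4r+1)}$. This is the minimax separation rate under Gaussian noise [see Ingster (1993)]. Other procedures reach $N^{-1/2}$ against alternatives of a fixed shape, and this order serves as the benchmark in the cited work. However, the error distribution in (1.1) need not be regular. Following Hall and Hart (1990), Dette and Neumeyer (2001) also use centered half-normal errors in their simulations, and the density of these errors has a jump.

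It is known that such errors make estimation easier. If the density is of order $y^{a-1}$ at its endpoint, with $a<2$, the boundary of the observations can be estimated at the rate $N^{-r/(ar+1)}$ [see Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014)]. Meister and Reiß (2013) related the case of a jump to a Poisson process model, and Drees, Neumeyer and Selk (2019) constructed tests from the residuals of one sample. The result closest to ours is due to Reiß and Wahl (2019). They test a simple hypothesis for one curve in the Poisson model, which corresponds to $a=1$, and obtain the $L^2$-separation rate $N^{-(\beta+1/4)/(\beta+1)}$ for Hölder exponents $\beta\le1$. As these authors point out, their approach may fail for $\beta>1$. To our knowledge the separation rate has not been determined for smoother curves, for $a>1$, or for the composite hypothesis (1.2).

In this paper we find the exact rate for (1.2) for all integers $r\ge2$ and all $1\le a<2$, under the regularity assumptions of Section 2. For a smooth variance function common to all groups it is faster than $N^{-2r/(4r+1)}$, and for half-normal errors it is faster than $N^{-1/2}$, uniformly over the smoothness class. Two features have no counterpart under Gaussian errors. The rate changes its form at $a=5/4$, a value which plays no role in the estimation rate. Moreover, for $a>1$ it costs a power of $N$ not to know the common curve. We also show that the order obtained by Dette and Neumeyer (2001) is optimal, even for these errors, if the variance functions may differ between the groups. Section 2 contains the results and an optimal test, Section 3 compares the rates, and the proofs are given in Section 4.

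## 2 Testing the equality of regression functions under one-sided errors

Let $k\ge2$ be fixed. With $t_{i0}=0$ and $t_{in_i}=1$ we assume that, for a constant $C_0$,
$$\frac1{C_0N}\le t_{ij}-t_{i,j-1}\le\frac{C_0}N\qquad\text{for all }i,j.\tag{2.1}$$
This holds for the designs of Dette and Neumeyer (2001), where the $n_i$ are of the same order and the $t_{ij}$ are quantiles of positive continuous densities.

The errors are $\varepsilon_{ij}=e_{ij}-\mu$, where $\mu=E[e_{ij}]$ and $e_{ij}$ has distribution function $F$ and density
$$f(y)=y^{a-1}\exp(-\psi(y))\,I\{y>0\},\qquad 1\le a<2.\tag{2.2}$$
Here $\psi\in C^{(1)}[0,\infty)$, and for some constants $\kappa\ge1$ and $C>0$
$$|\psi'(y)|\le C(1+y)^{\kappa-1},\qquad \psi(y)\ge y^\kappa/C-C.\tag{2.3}$$
Examples are the half-normal and exponential distributions ($a=1$) and the gamma and Weibull distributions with shape parameter $a$.

For an integer $r\ge2$ and a constant $L>1$ let $\mathcal G$ be the set of all $g\in C^{(r)}[0,1]$ with $\|g^{(j)}\|_\infty\le L$ $(j=0,\dots,r)$. We assume
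$$g_i\in\mathcal G,\qquad\sigma_i\in\mathcal G,\qquad\sigma_i\ge1/L\qquad(i=1,\dots,k)\tag{2.4}$$
and distinguish three models.

- (I) The curves are unknown, and $\sigma_1=\dots=\sigma_k=\sigma$ is unknown.
- (II) It is known that $g_1\equiv0$ and $\sigma_1=\dots=\sigma_k\equiv1$.
- (III) The curves and the functions $\sigma_1,\dots,\sigma_k$ are restricted only by (2.4).

Let $\operatorname{dist}(g)=\max_{i<l}\|g_i-g_l\|_2$. In each model define
$$R_N(\rho)=\inf_\phi\Big\{\sup_{H_0}E[\phi]+\sup_{\operatorname{dist}(g)\ge\rho}E[1-\phi]\Big\},$$
where the infimum is taken over all tests, which may depend on $f$, $r$ and $L$. We call $\rho_N$ the *separation rate* if
$$\lim_{K\to0}\liminf_{N\to\infty}R_N(K\rho_N)=1,\qquad\lim_{K\to\infty}\limsup_{N\to\infty}R_N(K\rho_N)=0.$$

### 2.1 A common variance function

**Theorem 2.1.** *Assume (2.1)–(2.4). The separation rate in model (I) is*
$$\rho_N=\begin{cases}N^{-\frac{r(4r+4a-3)}{(ar+1)(4r+4a-4)}}&\text{if }1\le a<5/4,\\[1ex] N^{-\frac{r(4r+2)}{(ar+1)(4r+1)}}(\log N)^{-\frac r{4r+1}}&\text{if }a=5/4,\\[1ex] N^{-\frac{r(4r+2)}{(ar+1)(4r+1)}}&\text{if }5/4<a<2.\end{cases}\tag{2.5}$$
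*The rate remains the same if it is known that $\sigma\equiv1$.*

The three cases can be described together. For $0<s\le1$ put
$$V(s)=\begin{cases}s^{4a-5}&\text{if }a<5/4,\\ 1+\log(1/s)&\text{if }a=5/4,\\ 1&\text{if }a>5/4,\end{cases}$$
and let
$$M=\lceil N^{1/(ar+1)}\rceil,\qquad h=1/M,\qquad\Delta=h^r.$$
If $s_N$ is the largest number $s\in\{1,\frac12,\frac14,\dots\}$ with $s^{4r+1}V(s)\le h$, then
$$s_N^{4r+1}V(s_N)\asymp h,\qquad\rho_N\asymp\Delta s_N^r.\tag{2.6}$$

### 2.2 A test based on counting observations near the boundary

It suffices to construct a test for $k=2$, because it can be applied to all pairs of groups. The observations of the $i$th group lie above the curve $b_i=g_i-\mu\sigma$, and in model (I) we have $b_2-b_1=g_2-g_1$. We first locate these curves roughly and then compare the numbers of observations in small boxes near them. For regular problems, tests of this chi-square type were studied by Ingster (2000) and Arias-Castro, Pelletier and Saligrama (2018). Here the shapes and weights of the boxes are essential.

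Divide $(0,1]$ into $M$ *cells* of length $h$. On the $\nu$th cell we use the coordinate $u\in(0,1]$ given by $t=(\nu-1+u)h$. Let $m$ be the largest power of two with $h/m\ge3C_0/N$, and divide every cell into $m$ equal half-open intervals. Each of them contains at least three design points of each group. We assign one of these to each of three *subsamples* and discard the others.

Fix a power of two $q\ge4r^2$ and divide a cell into $q$ equal parts $I_1,\dots,I_q$. On this cell let $\hat b_i$ be a measurable minimizer of
$$\Psi_i(p)=\max_{l\le q}\Big|\min_{t_{ij}\in I_l}\big(Y_{ij}-p(t_{ij})\big)\Big|\tag{2.7}$$
over all polynomials $p$ of degree less than $r$. Only the first subsample is used in (2.7).

Let $B$ be a positive integer, and let $s\le v$ run through $\{1,\frac12,\frac14,\dots\}$. A *box* of size $(s,v)$ in a given cell is a set
$$Q=\{(t,y):\ u\in I,\ (y-\hat b_1(t))/\Delta\in I'\},$$
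where $I\subset(0,1]$ and $I'\subset(-B,B]$ are half-open dyadic intervals of lengths $s$ and $v$. Its weight is
$$w_Q=w(s,v)=\frac{\lambda(s)\,v^{2a-3}}{sV(s)},\qquad\lambda(s)=\begin{cases}I\{s\ge s_N\}&\text{if }a>1,\\[1ex] \dfrac{I\{s\ge s_N^2\}}{1+\log_2(1/s)}&\text{if }a=1.\end{cases}\tag{2.8}$$
For every cell we add the two *lower regions* $Q=\{(t,y):u\in(0,1],\ y\le\hat b_i(t)\}$, $i=1,2$, with weight $w_Q=1$.

Let $D(Q)$ be the number of points $(t_{1j},Y_{1j})$ in $Q$ minus the number of points $(t_{2j},Y_{2j})$ in $Q$, counted in the second subsample. Let $D'(Q)$ be the same quantity for the third subsample. We define
$$T_N=\sum_Qw_QD(Q)D'(Q),\qquad\tau_N=Ms_N^{2r},\tag{2.9}$$
where the sum extends over the boxes and lower regions of all cells.

**Theorem 2.2.** *Assume (2.1)–(2.4), model (I) and $k=2$. For every $\alpha\in(0,1)$ there exist constants $B,K_0,K_1$ such that the following holds for all sufficiently large $N$, uniformly over the model.*

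*(i) If $g_1=g_2$, then $P(T_N>K_0\tau_N)\le\alpha$.*

*(ii) If $\|g_1-g_2\|_2\ge K_1\rho_N$, then $P(T_N>K_0\tau_N)\ge1-\alpha$.*

### 2.3 A known reference curve

**Theorem 2.3.** *Assume (2.1)–(2.4). The separation rate in model (II) is*
$$\rho_N^\circ=N^{-\frac{r+1/4}{ar+1}}\asymp\Delta h^{1/4}.$$

For $a=1$ this extends the formula of Reiß and Wahl (2019) to regression curves of smoothness $r\ge2$, and $\rho_N^\circ=\rho_N$. For every $1<a<2$ the ratio $\rho_N/\rho_N^\circ$ grows at least like a power of $N$. A gap between one-sample and two-sample testing is familiar for discrete distributions [see Chan, Diakonikolas, Valiant and Valiant (2014)]. It does not occur in model (1.1) with Gaussian errors under (2.1) and (2.4).

### 2.4 Different variance functions

**Theorem 2.4.** *Assume (2.1)–(2.4). The separation rate in model (III) is $N^{-2r/(4r+1)}$, for every $1\le a<2$.*

The lower bound also applies to the larger class of continuous variance functions considered by Dette and Neumeyer (2001).

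**Remark 2.5.** The following informal calculation explains the value $5/4$. Suppose that the boundaries differ by $x\Delta$, and consider the boxes of size $(s,v)$ in one cell. About $1/s$ of them meet the boundary, and in each of these the expected counts differ by about $xsv^{a-1}$. The position of the boundary is only known up to the order $\Delta$, so all boxes have to be inspected. Their sum of squares has a variance of order $sv$. The squared ratio of signal and noise is therefore $x^4sv^{4a-5}$ per cell. Small squares are best for $a<5/4$, tall boxes are best for $a>5/4$, and at $a=5/4$ all heights contribute equally.

**Remark 2.6.** The test of Theorem 2.2 depends on $f$ only through $a$ and the constants $B$ and $K_0$. We do not treat adaptation to $a$ and $r$, the calibration of the test in finite samples, or the cases $a<1$ and $a\ge2$.

## 3 A comparison of the rates

Table 3.1 lists the separation rates for twice differentiable curves.

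| errors | model (I) | model (II) | model (III) |
|---|---|---|---|
| half-normal, exponential | $N^{-3/4}$ | $N^{-3/4}$ | $N^{-4/9}$ |
| gamma, $a=5/4$ | $N^{-40/63}(\log N)^{-2/9}$ | $N^{-9/14}$ | $N^{-4/9}$ |
| gamma, $a=3/2$ | $N^{-5/9}$ | $N^{-9/16}$ | $N^{-4/9}$ |

**Table 3.1.** *Separation rates for $r=2$ according to Theorems 2.1, 2.3 and 2.4.*

The first entry corresponds to scenario (ii) in formula (3.11) of Dette and Neumeyer (2001), where both groups have the same half-normal errors. In this scenario the exponent $4/9$ can be raised to $3/4$ and no further. For general $r$ the optimal exponent is $(4r+1)/(4r+4)$, which tends to $1$, while $2r/(4r+1)$ stays below $1/2$. As $a\uparrow2$ the exponent in (2.5) decreases to $2r/(4r+1)$.

## 4 Appendix: Proofs

### 4.1 Preliminaries

Throughout, $N$ is sufficiently large. The letters $c,C$ denote positive constants which do not depend on $N$, on the cell or on the functions in (2.4). In the upper bounds they may depend on $\alpha$. By (2.2) and (2.3) we have $f(y)\le Cy^{a-1}$ for all $y>0$, and $f(y)\ge cy^{a-1}$ on bounded intervals. Moreover,
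$$m\Delta^a\asymp1,\qquad m\ge cM^2,\qquad\sum_{v:\,s\le v\le1}v^{4a-5}\asymp V(s),\tag{4.1}$$
where sums over $s$ or $v$ are always dyadic. Put $\Lambda=1/(s_NV(s_N))$. From $1\le V(s)\le1/s$ and (2.6) we obtain
$$1\le\Lambda\le1/s_N\le CM^{1/(4r)},\qquad\tau_N^2\asymp M\Lambda.\tag{4.2}$$

A polynomial $p$ of degree less than $r$ satisfies Markov's inequality $\|p'\|_\infty\le2r^2\|p\|_\infty$ on $[0,1]$. Together with Taylor's formula this gives, for an interval $J$ and $\varphi\in C^{(r)}(J)$,
$$\sup_J|\varphi'|\le C\Big(|J|^{-1}\sup_J|\varphi|+|J|^{r-1}\sup_J|\varphi^{(r)}|\Big).\tag{4.3}$$

Let $D,D'$ be independent random vectors with means $d,d'$ and covariance matrices $\Sigma,\Sigma'$ whose Frobenius norms are at most $S$. Then $E\langle D,D'\rangle=\langle d,d'\rangle$ and
$$\operatorname{Var}\langle D,D'\rangle=\operatorname{tr}(\Sigma\Sigma')+\langle d,\Sigma'd\rangle+\langle d',\Sigma d'\rangle\le S^2+S(\|d\|^2+\|d'\|^2).\tag{4.4}$$

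**Lemma 4.1.** *Let $Z_\nu=1+\max_i\sup|\hat b_i-b_i|/\Delta$, where the supremum is taken over the $\nu$th cell. Then $E[Z_\nu^4]\le C$.*

**Proof.** This is a variant of Theorem 3.1 in Jirak, Meister and Reiß (2014). Let $p_0$ be a Taylor polynomial of $b_i$ of degree $r-1$ on the cell, so that $|p_0-b_i|\le C\Delta$. Let $p$ be another polynomial of degree less than $r$. On each $I_l$ the number
$$\min_j(Y_{ij}-p_0(t_{ij}))-\min_j(Y_{ij}-p(t_{ij}))$$
lies between the smallest and the largest of the values $(p-p_0)(t_{ij})$. Hence each $I_l$ contains a point where $|p-p_0|\le\Psi_i(p)+\Psi_i(p_0)$. Markov's inequality and $q\ge4r^2$ yield
$$\sup|p-p_0|\le2\big(\Psi_i(p)+\Psi_i(p_0)\big).$$
Thus a minimizer in (2.7) exists, and $\sup|\hat b_i-p_0|\le4\Psi_i(p_0)$.

Now $\Psi_i(p_0)\le C\Delta+L\max_lW_l$, where $W_l$ is the minimum of $m/q$ of the variables $e_{ij}$. For $\Delta y\le1$ we have $P(W_l>\Delta y)\le\exp(-cy^a)$ by (4.1). Finally,
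$$E[W_l^4I\{W_l>1\}]\le(1-F(1))^{m/q-1}E[e_{11}^4]=o(\Delta^4).\qquad\square$$

### 4.2 Proof of Theorem 2.2

We condition on the first subsample. On a given cell, whose index is often omitted, define
$$\delta(u)=\frac{(g_2-g_1)(t)}\Delta,\qquad x=\sup|\delta|,\qquad X=x+Z,\qquad\varphi_{il}(u)=\frac{(b_i-\hat b_l)(t)}\Delta.$$
The $r$th derivatives of $\delta$ and $\varphi_{il}$ are bounded by $C$, and $|\varphi_{il}|\le X$. Hence $|\varphi_{il}'|\le CX$ by (4.3). Put
$$G_{il}(u,z)=mF\big(\Delta(z-\varphi_{il}(u))/\sigma(t)\big).$$
This is $m$ times the probability that an observation of group $i$ at $t$ does not exceed $\hat b_l(t)+\Delta z$. For $|z|\le B$ the function $G_{il}$ is Lipschitz continuous, and by (4.1)
$$G_{il}\le CX^a,\qquad|\partial_uG_{il}|\le CX^a,\qquad0\le\partial_zG_{il}\le CX^{a-1}.\tag{4.5}$$

Let $d(Q)$ and $d'(Q)$ be the conditional means of $D(Q)$ and $D'(Q)$. Both are Riemann sums for the same integral $\bar d(Q)$. For a box with $I'=(z,z']$ this is
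$$\bar d(Q)=\int_I\big\{(G_{11}-G_{21})(u,z')-(G_{11}-G_{21})(u,z)\big\}\,du,$$
and for the region below $\hat b_l$ it is $\int_0^1(G_{1l}-G_{2l})(u,0)\,du$. Under $H_0$ we have $\bar d=0$. We write $\|d\|^2=\sum_Qw_Qd^2(Q)$ and $\Xi=\sum_\nu X_\nu^{2a}$.

**Lemma 4.2.** *We have $\|d-\bar d\|^2\le C\Xi/M$. The conditional covariance matrix of $(\sqrt{w_Q}D(Q))_Q$ has squared Frobenius norm at most $C\Lambda\Xi$. The same statements hold for $d'$ and $D'$.*

**Proof.** A box of positive weight has width $s\ge s_N^2\ge1/m$. Each of the $m$ basic intervals of a cell contains exactly one point of the subsample from each group. Hence (4.5) gives $|d(Q)-\bar d(Q)|\le CX^as/m$, with $s=1$ for the lower regions. A cell has $2B/(sv)$ boxes of size $(s,v)$, and $w(s,v)s/v\le v^{-2}$. It therefore contributes at most $CX^{2a}m^{-2}s_N^{-4}\le CX^{2a}/M$ to $\|d-\bar d\|^2$.

Let $\mathrm n(Q)$ be the expected number of points of both groups in $Q$. In the Loewner ordering the covariance matrix is bounded by the Gram matrix $(\sqrt{w_Qw_{Q'}}\,\mathrm n(Q\cap Q'))$. The Frobenius norm of a positive semidefinite block matrix is at most the sum of the Frobenius norms of its diagonal blocks. We may thus treat the boxes and the two types of lower regions separately. The latter contribute at most $C\Xi$ to the squared norm, by (4.5).

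For boxes of one cell we have $\mathrm n(Q\cap Q')\le CX^{a-1}|Q\cap Q'|$, where the area is measured in the coordinates $(u,z)$. The nonempty intersections of boxes of sizes $(s,v)$ and $(s',v')$ have area $(s\wedge s')(v\wedge v')$ and partition a set of area $2B$. The cell therefore contributes at most $CX^{2a-2}$ times
$$\sum_{s,v,s',v'}w(s,v)w(s',v')(s\wedge s')(v\wedge v')\le C\sum_{s,v}w^2(s,v)sv\le C\sum_s\frac{\lambda^2(s)}{sV(s)}\le C\Lambda.$$
The first inequality holds because $(s\wedge s')/\sqrt{ss'}=2^{-|\log_2(s/s')|/2}$ has bounded row sums, and likewise for $v$. The second follows from (4.1). In the last sum the terms grow geometrically as $s$ decreases if $a>1$. If $a=1$, then $sV(s)=1$ and $\sum_s\lambda^2(s)\le C$. $\square$

**Lemma 4.3.** *For every $A_0\ge1$ there exist $A\ge1$ and an integer $B$ with the following property. Put*
$$\mathcal E_\nu=\int_0^1\delta^2(u)\,du\quad\text{if }x\le A,\qquad\mathcal E_\nu=x^{2a}\quad\text{if }x>A.$$
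*If $Z_\nu\le A_0$, the $\nu$th cell contributes at least $c\,\mathcal E_\nu-Cs_N^{2r}$ to $\|\bar d\|^2$. If in addition $x>A$, its lower regions alone contribute at least $c\,\mathcal E_\nu$. The constants may depend on $A_0$.*

**Proof.** Let first $x>A\ge4A_0$. By (4.3) we have $|\delta|\ge x/2$ on an interval of length $c$, say $\delta\ge x/2$. There $\varphi_{12}\le-x/4$, while $|\varphi_{22}|\le A_0$ on the whole cell. Since $x\Delta\le2L$, the region $Q$ below $\hat b_2$ satisfies
$$\bar d(Q)\ge cx^a-CA_0^a.$$
Here $c$ and $C$ do not depend on $A$ or $B$. We choose $A$ so large that the right hand side is at least $cx^a/2$. For $\delta\le-x/2$ we use the region below $\hat b_1$. Now fix $B\ge A_0+A+2$.

Let $x\le A$. Consider the maximal dyadic intervals $J\subset(0,1]$ with $\sup_J|\delta|>|J|^r$. They are disjoint, and by maximality
$$\sup_J|\delta|\le\max\{2^r,A\}|J|^r.\tag{4.6}$$
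Thus $|\delta'|\le C|J|^{r-1}$ on $J$. Consequently there is a constant $c_1$, a negative power of two, such that $J$ contains a dyadic interval $J'$ of length $c_1|J|$ on which $\delta$ has constant sign and $|\delta|\ge|J|^r/2$.

Let $I\subset J'$ be a dyadic interval of length $s$ with
$$c_1|J|^2\le s\le c_1|J|,\tag{4.7}$$
and let $s\le v\le1$. As $r\ge2$, (4.6) gives $|\delta|\le Cs$ on $I$. Hence the values of $\varphi_{11}$ and $\varphi_{21}=\varphi_{11}+\delta$ on $I$ lie in an interval $[z_-,z_+]\subset[-B+2,B-2]$ of length at most $Cs$.

Let $z^*$ be the smallest multiple of $v$ with $z^*\ge z_++v$. On $I$ the functions $G_{11}$ and $G_{21}$ vanish for $z\le z_-$. Therefore
$$\int_I(G_{11}-G_{21})(u,z^*)\,du$$
is the sum of $\bar d(Q)$ over at most $C$ boxes of size $(s,v)$ above $I$. The integrand has the sign of $\delta$. Since $v\le z^*-\varphi_{i1}\le2B$, its absolute value is at least $cv^{a-1}|\delta|$. By Cauchy's inequality these boxes satisfy
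$$\sum\bar d^2(Q)\ge cs^2v^{2a-2}|J|^{2r}.$$
We multiply by $w(s,v)$, sum over $v$ using (4.1), and then sum over the $c_1|J|/s$ intervals $I\subset J'$. The boxes of width $s$ above $J$ thus contribute at least $c\lambda(s)|J|^{2r+1}$.

Suppose that $c_1|J|\ge s_N$. Then the sum of $\lambda(s)$ over the range (4.7) is at least $c$. For $a>1$ the term $s=c_1|J|$ suffices. For $a=1$ and $|J|=2^{-n}$ the range contains $n+1$ values, all at least $s_N^2$, and each has $\lambda(s)\ge1/(2n+C)$. By (4.6) the boxes above $J$ therefore contribute at least $c\int_J\delta^2$. Outside the intervals $J$ with $c_1|J|\ge s_N$ we have $|\delta|\le(s_N/c_1)^r$, which completes the proof. $\square$

**Proof of Theorem 2.2.** By Lemma 4.1 we can choose $A_0$ with $P(Z_\nu>A_0)\le\alpha/8$. Take $A$ and $B$ from Lemma 4.3 and put $\mathcal E=\sum_\nu\mathcal E_\nu$, which is not random. The cells with $Z_\nu>A_0$ carry more than half of $\mathcal E$ with probability at most $\alpha/4$. Moreover, $E[\Xi]\le C(M+\mathcal E)$. Hence, with probability at least $1-\alpha/2$, the first subsample satisfies
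$$\Xi\le C(M+\mathcal E),\qquad\|\bar d\|^2\ge c\,\mathcal E-C\tau_N.\tag{4.8}$$
We work conditionally on such a subsample.

Under $H_0$ we have $\mathcal E=0$ and $\bar d=0$. By Lemma 4.2, (4.2) and (4.4), the mean of $T_N$ is bounded by $C$ and its variance by $C\tau_N^2$. Chebyshev's inequality gives (i) for large $K_0$.

Under the alternative in (ii),
$$\mathcal E\ge M\|g_1-g_2\|_2^2/\Delta^2\ge cK_1^2\tau_N.$$
For large $K_1$ it follows that $\|\bar d\|^2\ge c\,\mathcal E$. By Lemma 4.2 the quantities $\|d-\bar d\|^2$ and $\|d'-\bar d\|^2$ are at most $C(1+\mathcal E/M)=o(\mathcal E)$. So the mean of $T_N$ is at least $\|\bar d\|^2/2\ge2K_0\tau_N$. The bound $S$ in (4.4) can be chosen such that
$$\frac{S^2}{\|\bar d\|^4}\le\frac{C\Lambda(M+\mathcal E)}{\mathcal E^2}\le\frac C{K_1^4}+o(1),$$
where we used (4.2). Thus $\operatorname{Var}(T_N)/\|\bar d\|^4$ is arbitrarily small for large $K_1$ and $N$, and (ii) follows. $\square$

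This also proves the upper bound in Theorem 2.1.

### 4.3 Proof of Theorems 2.1 and 2.3: the lower bounds

We take $\sigma_i\equiv1$ and $g_2=\dots=g_k$, and refer to the union of the groups $2,\dots,k$ as group 2. By (2.1), an interval of length $1/m$ in the coordinate $u$ contains at most $C$ design points.

We use priors on the null hypothesis and on the alternative which are independent over the cells. Suppose that on every cell the $\chi^2$-divergence of the two mixtures is at most $C\eta^2/M$, where $\eta\in(0,1/2)$ and $C$ does not depend on $\eta$. Then the divergence of the products is at most $\exp(C\eta^2)-1$. If in addition $\operatorname{dist}(g)\ge\rho$ with probability tending to one under the second prior, it follows that
$$R_N(\rho)\ge1-C\eta-o(1).\tag{4.9}$$

Fix a smooth function $\chi$ with support in $(0,1)$, $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. Let $\Delta_0=c_0\Delta$, where the constant $c_0$ is so small that all curves constructed below belong to $\mathcal G$. For $z,z'\in[0,4]$ define
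$$H(z,z')=\int_0^\infty\frac{f(y-\Delta_0z)f(y-\Delta_0z')}{f(y)}\,dy-1.$$

**Lemma 4.4.** *We have $|H|\le C/m$. If $a>1$ and $\theta=\max\{3-2a,\frac13\}$, then $H(z,z')=\int_0^z\int_0^{z'}H_{12}$ for a function with*
$$|H_{12}(z,z')|\le\frac Cm(z\vee z')^{a-2+\theta}|z-z'|^{-\theta}.\tag{4.10}$$

**Proof.** The number $H(z,z')$ is the inner product of $f(\cdot-\Delta_0z)-f$ and $f(\cdot-\Delta_0z')-f$ with respect to the weight $1/f$. For $a=1$ it is therefore enough to note that, by (2.3),
$$1+H(z,z)=E\exp\{\psi(e_{11}+\Delta_0z)-\psi(e_{11})\}\le E\exp\{C\Delta(1+e_{11})^{\kappa-1}\}\le1+C\Delta.$$

For $a>1$ the density is absolutely continuous on the real line, and $|f'(y)|\le Cf(y)\{1/y+(1+y)^{\kappa-1}\}$ for $y>0$. We put
$$H_{12}(z,z')=\Delta_0^2\int_0^\infty\frac{f'(y-\Delta_0z)f'(y-\Delta_0z')}{f(y)}\,dy$$
and estimate the integral of the absolute value. The range $y>1$ contributes at most $C\Delta^2\le C/m$, by (2.3). Let $z>z'$ and $\zeta=1-z'/z$. After the substitution $y=\Delta_0z(1+y')$, the range $y\le1$ contributes at most
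$$C\Delta^az^{a-2}\int_0^\infty(y')^{a-2}(y'+\zeta)^{a-2}(1+y')^{1-a}\,dy'.$$
The integral over $y'>1$ is bounded because $a<2$. With $a'=\min\{a,\frac43\}$, the integral over $y'\le1$ is at most
$$C\int_0^\infty(y')^{a'-2}(y'+\zeta)^{a'-2}\,dy'\le C\zeta^{2a'-3}=C\zeta^{-\theta}.$$
Since $z^{a-2}\zeta^{-\theta}\ge1/4$, this proves (4.10). The bound is integrable over $[0,4]^2$ because $\theta<1$. This justifies the representation of $H$ by Fubini's theorem and gives $|H|\le C/m$. $\square$

**Model (II), and model (I) with $a=1$.** Here we use the sparse prior of Reiß and Wahl (2019). Under the null hypothesis all curves vanish. Under the alternative $g_1\equiv0$, and on each cell $g_2=\Delta_0\chi(u)$ with probability $\eta/\sqrt M$ and $g_2=0$ otherwise. By Lemma 4.4 the divergence on a cell is at most
$$\frac{\eta^2}M\big\{(1+C/m)^{Cm}-1\big\}\le\frac{C\eta^2}M.$$
With probability tending to one at least $\eta\sqrt M/2$ cells are selected, and then $\operatorname{dist}^2(g)\ge c\eta\Delta^2h^{1/2}$. Now (4.9) gives the lower bound in Theorem 2.3, and the lower bound in Theorem 2.1 for $a=1$.

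For $a>1$ we need an elementary estimate for products. Every function $P$ of $(\xi,\xi')\in\{-1,1\}^2$ has a unique representation
$$P=1+[P]_0+[P]_1\xi+[P]_2\xi'+[P]_{12}\xi\xi'.$$

**Lemma 4.5.** *Let $P=\prod_jP_j$. Let $\beta_0$ be the sum of the absolute values of the four coefficients of all factors, and let $\beta_1=\sum_j(|[P_j]_1|+|[P_j]_2|)$. Then*
$$|[P]_0|\le\beta_0\exp(\beta_0),\qquad|[P]_1|+|[P]_2|\le\beta_1\exp(\beta_0),$$
$$|[P]_{12}|\le\Big(\sum_j|[P_j]_{12}|+\beta_1^2\Big)\exp(\beta_0).$$

**Proof.** Expand the product. Every term except the leading $1$ contains a coefficient of some factor. A term proportional to $\xi$ or $\xi'$ contains a coefficient with index $1$ or $2$. A term proportional to $\xi\xi'$ contains a coefficient with index $12$, or at least two with index $1$ or $2$. In each case the sum over the choices in the remaining factors is at most $\exp(\beta_0)$ in absolute value. $\square$

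**Model (I) with $1<a<2$.** Put $s=s_N$ and $x=\eta s^r$. By (4.1) and (4.2) we have $x\ge1/m$. Divide $(\frac14,\frac34]$ into $1/(2s)$ *blocks* of length $s$, and let $\chi_b$ be the function $\chi$ rescaled to the $b$th block. Let $\ell(u)=\ell_0+\ell_1u$, where $\ell_0$ is uniform on $[1,2]$ and $\ell_1$ is uniform on $[0,1]$, and let the $\xi_b$ be random signs. All these variables are independent. For $\iota\in\{-1,1\}$ consider on a cell
$$g_1=\Delta_0\Big(\chi\ell+x\sum_b\xi_b\chi_b\Big),\qquad g_2=\Delta_0\Big(\chi\ell+\iota x\sum_b\xi_b\chi_b\Big).\tag{4.11}$$
These curves take values in $[0,4\Delta_0]$. Their derivatives with respect to $t$ up to order $r$ are bounded by $Cc_0$. The random line $\ell$ hides the position of the boundary.

On each cell the prior chooses (4.11) with probability $\frac12$ and $g_1=g_2=0$ otherwise. For $\iota=1$ it is concentrated on $H_0$. For $\iota=-1$ we have $\operatorname{dist}(g)\ge c\Delta x\ge c\eta\rho_N$ with probability tending to one.

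Let $\pi_0$ be the density of the observations of a cell when all curves vanish, and let $\pi_\iota$ be their mixture density under (4.11). The mixtures under the two priors are $(\pi_0+\pi_{\pm1})/2$, so their $\chi^2$-divergence is at most
$$\mathcal I=\int\frac{(\pi_1-\pi_{-1})^2}{\pi_0}=\sum_{\iota,\iota'}\iota\iota'\int\frac{\pi_\iota\pi_{\iota'}}{\pi_0}.$$
We will prove that
$$\mathcal I\le Cx^4sV(s).\tag{4.12}$$
By (2.6) this is at most $C\eta^4/M$, and the lower bound then follows from (4.9).

Let $(\ell',\xi_b')$ be an independent copy of $(\ell,\xi_b)$, and put $\omega=\ell-\ell'$. For group $i$ and block $b$ define
$$P_{ib}(\xi,\xi')=\prod_u\Big\{1+H\big(\ell(u)+x\xi\chi_b(u),\ \ell'(u)+x\xi'\chi_b(u)\big)\Big\},$$
$$U_{ib}=\frac1m\sum_u(|\omega(u)|+x)^{-\theta},$$
where $u$ runs through the design points of the group in the block. The arguments of $H$ lie in $[\frac12,\frac72]$. Hence, by Lemma 4.4, the factor $P_u$ belonging to $u$ satisfies
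$$|[P_u]_0|\le\frac Cm,\qquad|[P_u]_1|+|[P_u]_2|\le\frac{Cx}m,\qquad|[P_u]_{12}|\le\frac{Cx^2}m(|\omega(u)|+x)^{-\theta}\le\frac Cm.$$
For the last estimate note that $4[P_u]_{12}$ is the integral of $H_{12}$ over a square with center $(\ell(u),\ell'(u))$ and side at most $2x$. There are at most $Cms$ factors, so Lemma 4.5 gives
$$|[P_{ib}]_0|\le Cs,\qquad|[P_{ib}]_1|+|[P_{ib}]_2|\le Cxs,\qquad|[P_{ib}]_{12}|\le Cx^2(U_{ib}+s^2)\le Cs.$$

The average of $P_{1b}(\xi,\xi')P_{2b}(\iota\xi,\iota'\xi')$ over $\xi,\xi'$ is
$$\begin{aligned}\bar P_b(\iota,\iota')={}&(1+[P_{1b}]_0)(1+[P_{2b}]_0)+[P_{1b}]_1[P_{2b}]_1\,\iota\\&+[P_{1b}]_2[P_{2b}]_2\,\iota'+[P_{1b}]_{12}[P_{2b}]_{12}\,\iota\iota'.\end{aligned}$$
By independence of the observations and of the signs,
$$\int\frac{\pi_\iota\pi_{\iota'}}{\pi_0}=E\Big[P_*\prod_b\bar P_b(\iota,\iota')\Big].$$
Here $P_*$ is the product over the design points outside the blocks. It does not depend on $\iota,\iota'$ and satisfies $0\le P_*\le C$. Thus $\mathcal I=4E\big(P_*[\prod_b\bar P_b]_{12}\big)$. We apply Lemma 4.5 once more, now in the variables $(\iota,\iota')$, with $\beta_0\le C$ and $\beta_1\le Cx^2s$. This yields
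$$\mathcal I\le Cx^4\Big\{\sum_bE\big[(U_{1b}+s^2)(U_{2b}+s^2)\big]+s^2\Big\}.\tag{4.13}$$

Given the slope $\omega_1=\ell_1-\ell_1'$, the variable $\omega(u)$ lies in $[-2,2]$ and has a density bounded by one. Hence $E[U_{ib}]\le Cs$. Let $u,u'$ be points of the same block and put $y=|\omega_1||u-u'|$. If $z$ is the smaller of $|\omega(u)|$ and $|\omega(u')|$, the larger is at least $(z+y)/3$. Consequently
$$E\big[(|\omega(u)|+x)^{-\theta}(|\omega(u')|+x)^{-\theta}\,\big|\,\omega_1\big]\le C\int_0^2z^{-\theta}(z+y+x)^{-\theta}\,dz\le CV(y+x).$$
The last step uses that $1-2\theta=4a-5$ for $a\le5/4$, while $2\theta<1$ for $a>5/4$.

The function $V$ is nonincreasing and submultiplicative, so that $V(y+x)\le V(|\omega_1|)V(|u-u'|+x)$. Since $a>1$, we have $E[V(|\omega_1|)]<\infty$ and $\int_0^sV\le CsV(s)$. Summing over $u,u'$ and using $x\ge1/m$ we find
$$E[U_{1b}U_{2b}]\le\frac{Cs}m\sum_{l=1}^{sm}V(l/m)\le Cs\int_0^sV\le Cs^2V(s).$$
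There are $1/(2s)$ blocks, so (4.13) implies (4.12). This completes the proof of Theorem 2.1. $\square$

### 4.4 Proof of Theorem 2.3: the upper bound

We may assume $k=2$. We use the notation of Section 4.2 and reject if one of three tests rejects. Each has an arbitrarily small level for suitable constants. Under the alternative let $\|g_2\|_2\ge K\Delta h^{1/4}$, that is, $\sum_\nu\int\delta_\nu^2\ge K^2\sqrt M$.

The first test uses the statistic (2.9) restricted to the lower regions, with critical value $K_0\sqrt M$. For this statistic Lemma 4.2 holds with $1$ in place of $\Lambda$. Put $\mathcal E^\circ=\sum_{\nu:x_\nu>A}x_\nu^{2a}$. By the last part of Lemma 4.3, (4.8) is replaced by $\Xi\le C(M+\mathcal E^\circ)$ and $\|\bar d\|^2\ge c\,\mathcal E^\circ$. The proof of Theorem 2.2 then shows that this test has the required power if $\mathcal E^\circ\ge K_1\sqrt M$. From now on let $\mathcal E^\circ<K_1\sqrt M$.

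For the $Mm$ observations of one subsample of group 2 put $\delta_j=g_2(t_{2j})/\Delta$ and $\delta_j^-=\max\{-\delta_j,0\}$. The second test rejects if $Y_{2j}+\mu<0$ for some $j$. This is impossible under $H_0$, and
$$P(Y_{2j}+\mu<0)=F(\Delta\delta_j^-)\ge c(\delta_j^-)^a/m.$$
The second test therefore has the required power if $m^{-1}\sum_j(\delta_j^-)^a\ge K_2$ for a large constant $K_2\ge1$. In the remaining case Hölder's inequality and $a<2$ give
$$\frac1m\sum_j\delta_j^-\le K_2^{1/a}M^{1-1/a}\le K_2\sqrt M.$$
On a cell with $x\le A$ we have $\delta^2\le A^2\min\{|\delta|,1\}$ and $|\delta'|\le C$. Hence
$$\frac1m\sum_j\min\{|\delta_j|,1\}\ge\frac{K^2-K_1}{A^2}\sqrt M-\frac{CM}m.$$

Let $U$ be the number of indices with $Y_{2j}+\mu\le\Delta$. Its mean under $H_0$ is $U_0=MmF(\Delta)\le CM$. The bounds on $f$ give
$$m\{F(\Delta(1-\delta_j))-F(\Delta)\}\le-c\min\{|\delta_j|,1\}+C\{\delta_j^-+(\delta_j^-)^a\}.$$
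It follows that $E[U]\le U_0-(cK^2-C)\sqrt M$, where $C$ now depends on $K_1$ and $K_2$. For large $K$ we have $\operatorname{Var}(U)\le E[U]\le CM$, both here and under $H_0$. The third test rejects if $U<U_0-K_3\sqrt M$. By Chebyshev's inequality it has the required level and power if first $K_3$ and then $K$ are chosen large. $\square$

### 4.5 Proof of Theorem 2.4

In this subsection the cells have length $h_0=1/M_0$, where $M_0=\lceil N^{2/(4r+1)}\rceil$. Thus $Nh_0^{2r+1}\asymp h_0^{1/2}$, and the asserted rate is of order $h_0^r$.

**Lower bound.** We merge the groups $2,\dots,k$ as before and take $\sigma_i=1+g_i/\mu$. Then
$$Y_{ij}+\mu=(1+g_i(t_{ij})/\mu)\,e_{ij},$$
so the boundary does not move. Let $f_z$ be the density of $(1+z)e_{11}$. For small $|z|$, (2.3) gives $|\log(f_z/f)(y)|\le C|z|(1+y)^\kappa$, and therefore $\int(f_z-f)^2/f\le Cz^2$.

Independently on each cell, let $g_1=g_2=0$ with probability $\frac12$. Otherwise let $g_1=\xi\eta h_0^r\chi(u)$ and $g_2=\iota g_1$, with a random sign $\xi$. For small $\eta$ condition (2.4) is satisfied. Let $p_i^{\pm}$ and $p_i^0$ be the densities of the observations of group $i$ in the cell when its curve is $\pm\eta h_0^r\chi$ and $0$, respectively. The cell contains at most $CNh_0$ observations, so
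$$\int\frac{(p_i^\pm-p_i^0)^2}{p_i^0}\le C\eta^2Nh_0^{2r+1}\le C\eta^2h_0^{1/2}.$$
In the notation of Section 4.3 we have $\pi_0=p_1^0\otimes p_2^0$ and
$$\pi_1-\pi_{-1}=\tfrac12(p_1^+-p_1^-)\otimes(p_2^+-p_2^-).$$
Hence $\mathcal I\le C\eta^4/M_0$. For $\iota=-1$ we have $\operatorname{dist}(g)\ge c\eta h_0^r$ with probability tending to one, and (4.9) applies with $M_0$ in place of $M$.

**Upper bound.** The argument is standard and uses only the finite variance of the errors. Let $k=2$ and form subsamples as in Section 2.2, with $h_0$ in place of $h$. Divide every cell into $q_0$ equal parts $I$, where $q_0$ is a large fixed power of two. Let $D(I)$ and $D'(I)$ be the differences of the two group means over $I$ in the second and third subsample. Their expectations differ by $O(1/N)$ from the average $\bar d(I)$ of $g_1-g_2$ over $I$.

If the supremum of $|g_1-g_2|$ over a cell exceeds $h_0^r$, then by (4.3) one of its parts has $|\bar d(I)|$ at least half this supremum. In the Euclidean norm this gives
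$$\|\bar d\|^2\ge\tfrac14M_0\big(\|g_1-g_2\|_2^2-h_0^{2r}\big).$$
Put $\tau=M_0h_0^{2r}$. The squared distances of the two mean vectors from $\bar d$ are $O(M_0/N^2)=o(\tau)$. The covariance matrices are diagonal, with Frobenius norms at most $C\sqrt{M_0}/(Nh_0)\le C\tau$. By (4.4) and Chebyshev's inequality, the test which rejects for $\sum_ID(I)D'(I)>K_0\tau$ has arbitrarily small error probabilities at the separation $K_1h_0^r$, if first $K_0$ and then $K_1$ are chosen large. $\square$
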